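# Clustering Axis-Aligned Gaussians: Unknown Scales, Polynomial Time, and a Separation–Time Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussians with diagonal covariances can be told apart whenever their overlap is small, however differently their coordinates are scaled. Yet the known algorithms that learn a mixture of such Gaussians in time polynomial in both the dimension and the number of components need much more, such as means that are far apart relative to the largest variance. Algorithms that assume only small overlap take time exponential in the number of components.

We give a polynomial-time algorithm that assumes only small overlap and non-negligible weights. Consider a mixture of axis-aligned Gaussians in $\mathbb R^n$ with arbitrary unknown means and variances, weights at least $1/K$, and pairwise overlaps at most $e^{-\Delta}$. When $\Delta\ge K^{\varepsilon}+C\log K$, we learn every component in time $(nK)^{O(1/\varepsilon)}$. More generally, for every $\Delta\ge C\log K$, the exponent is $O(1+\log K/\log(\Delta/\log K))$.

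We also prove a statistical query lower bound whose exponent matches ours up to a constant factor, from polylogarithmic to polynomial separation. The hard instances come from the mean value formula for the heat equation. For polynomial separation, the bound persists when all components share one unknown diagonal covariance that is nearly the identity.

## 1 Introduction

Learning a Gaussian mixture from unlabeled samples is a basic problem in unsupervised learning. In high dimensions, the components are often taken to have diagonal covariances, which gives the unsupervised form of Gaussian naive Bayes. We study this model under a purely statistical notion of separation. Identifying distributions with their densities, write $\operatorname{ov}(P,Q):=\int\min(P,Q)=1-d_{\rm TV}(P,Q)$ for the *overlap* of $P$ and $Q$.

**Definition 1.1.** Let $K\ge2$ and $\Delta>0$. A *$(K,\Delta)$-mixture* is a distribution $M=\sum_{a=1}^k w_aP_a$ on $\mathbb R^n$ in which each $P_a$ is a Gaussian with positive definite diagonal covariance, each $w_a\ge1/K$, and $\operatorname{ov}(P_a,P_b)\le e^{-\Delta}$ for all $a\ne b$.

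In particular, $k\le K$. For identity covariances, $\Delta$ corresponds to the squared distance between the means, up to a constant factor. Once $\Delta\ge C\log K$, an observer who knows the parameters can label almost every sample correctly. We want to do the same without knowing them.

The case of identity covariances is well understood. Separation $K^\varepsilon$ suffices for polynomial time [HL18, KSS18, DKS18], and so does separation $\log^{1+c}K$ [LL22]. For arbitrary covariances, small overlap also suffices, but the exponent of the known algorithms grows at least linearly with $k$ [BDH+20, BDJ+22]. Statistical query lower bounds suggest that polynomial time is impossible there [DKS17, DKK+25].

Those lower bounds hide the mixture along a random direction, so they do not apply to diagonal covariances. Mixtures of axis-aligned Gaussians and other product distributions have their own literature [DHKS05, FOS06, CR08a, CR08b]. However, its algorithms either take time exponential in $k$ or impose geometric conditions on the means. To our knowledge, it has been open whether small overlap permits a $\operatorname{poly}(n,K)$-time algorithm, even with $\Delta$ a large polynomial in $K$.

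We show that it does, for any polynomial separation. We also give evidence that polynomial separation is necessary.

### 1.1 Upper bounds

Small overlap can arise in quite different ways, and one mixture may exhibit several of them.

**Setting 1 (Many weak differences).** Two components have the same mean, and their variances differ by a constant factor on a small unknown set of coordinates. No hyperplane separates them, and the other coordinates dominate all pairwise distances.

**Setting 2 (One strong difference).** Two components agree in all coordinates but one, where they are narrow and far apart. The remaining components fill the gap between them, so the marginal in that coordinate looks like a single wide Gaussian.

**Challenge: there is no common scale.** A coordinate can be narrow for one component and wide for another, by an unbounded ratio. So there need not be any normalization of the data that makes all components well-conditioned. Our algorithm rescales the data for one component at a time. It then removes the other components, whatever shape they have after the rescaling.

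**Theorem 1.2.** *There are an absolute constant $C$ and an algorithm with the following property. Let $\Delta\ge C\log K$ and $\delta\in(0,1/2)$, and put*
$$T:=1+\frac{\log K}{\log(\Delta/\log K)}.$$
*Given $K,\Delta,\delta$ and samples from a $(K,\Delta)$-mixture on $\mathbb R^n$, the algorithm uses $(nK)^{O(T)}+\operatorname{poly}(nK/\delta)$ time and samples. With probability at least $9/10$, it outputs exactly $k$ weights $\hat w_a$ and axis-aligned Gaussians $\hat P_a$ such that, after relabeling,*
$$|\hat w_a/w_a-1|\le\delta\qquad\text{and}\qquad d_{\rm TV}(\hat P_a,P_a)\le\delta\qquad\text{for all }a.$$

The required separation does not depend on $n$ or $\delta$, and the algorithm need not know $k$. We count operations on real numbers, including evaluations of standard functions. No bound on the means or variances is assumed.

**Corollary 1.3.** *Fix $\varepsilon\in(0,1]$ and suppose that $\Delta\ge K^\varepsilon+C\log K$. In time $(nK)^{O(1/\varepsilon)}+\operatorname{poly}(nK/\delta)$, one can find, with probability at least $9/10$, a rule that mislabels a fresh sample with probability at most $Ke^{-\Delta}+\delta$.*

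### 1.2 Lower bounds

In view of [LL22], one might hope to keep polynomial time down to polylogarithmic separation. We rule this out for *statistical query* (SQ) algorithms [Kea98, FGR+17]. Such an algorithm adaptively submits functions $f:\mathbb R^n\to[-1,1]$ and receives their expectations up to an adversarial additive error, called the tolerance.

The standard Gaussian is a $(K,\Delta)$-mixture with one component. Hence any learner as in Theorem 1.2 solves the following testing problem.

**Theorem 1.4.** *There is an absolute constant $c>0$ with the following properties. Consider an SQ algorithm that distinguishes $N(0,I_n)$ from every $(K,\Delta)$-mixture with at least two components, with success probability $2/3$.*

*(a) If $n\ge2$ and $\log^2(nK)\le\Delta\le\min(n,K)^c$, then it needs at least $n^{c\log K/\log\Delta}$ queries, or a query of tolerance at most $n^{-c\log K/\log\Delta}$. This holds even if all variances lie in $[0.97,1]$.*

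*(b) Fix $\varepsilon\in(0,c)$, let $n=K$ be sufficiently large, and let $\Delta=K^\varepsilon$. Then it needs at least $n^{c/\varepsilon}$ queries, or a query of tolerance at most $n^{-c/\varepsilon}$. This holds even if all components share one diagonal covariance with entries in $[1-n^{-\varepsilon},1]$.*

In the range of part (a), $T=\Theta(\log K/\log\Delta)$. So for $K\le n$, the exponents in Theorems 1.2 and 1.4 agree up to a constant factor. Our algorithm inspects individual samples, so this is evidence of optimality in the usual SQ sense.

Part (b) isolates the cost of not knowing the scales. If the common covariance were given, [LL22] would apply with an exponent independent of $\varepsilon$.

### 1.3 Outline

Section 2 explains the main ideas, and Section 3 discusses earlier work. Section 4 constructs a list of Gaussians that contains an approximation to every component. Section 5 extracts the mixture from this list and proves Theorem 1.2 and Corollary 1.3. Section 6 proves Theorem 1.4. Appendix A states the external results used by the algorithm.

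## 2 Proof Overview

All logarithms are natural. We use the Bhattacharyya distance $B(P,Q):=-\log\int\sqrt{PQ}$. It is additive over independent coordinates and satisfies
$$\tfrac12e^{-2B(P,Q)}\le\operatorname{ov}(P,Q)\le e^{-B(P,Q)}.\tag{1}$$
In one dimension,
$$B\big(N(\mu,\sigma^2),N(\mu',\sigma'^2)\big)=\frac{(\mu-\mu')^2}{4(\sigma^2+\sigma'^2)}+\frac12\log\frac{\sigma^2+\sigma'^2}{2\sigma\sigma'}.\tag{2}$$

### 2.1 Upper bounds

**Algorithm description.** Let $R$ be a small power of $\Delta/\log K$. About $\log n/\log R$ samples from one component determine all $n$ of its scales to within a factor $R$. A random tuple of this size comes from a prescribed component with probability $(nK)^{-O(T)}$. We can therefore afford to try enough tuples to normalize every component at least once.

For each resulting rescaling, we consider all pairs of samples and a family of nonnegative *scores* on pairs. Each score has mean at most $1$ when both points come from the normalized component. While some score has a much larger weighted average, we downweight pairs in proportion to it. This is safe, since almost all of the removed weight comes from other pairs. At the end, the surviving partners of a typical point of the component form its cluster. We fit a Gaussian to them robustly.

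Unsuccessful guesses produce spurious Gaussians, which a verification step discards. The EM algorithm then improves the remaining ones to any desired accuracy.

**Why the other components disappear.** The main step is a dichotomy (Lemma 4.4). Let $P$ be the normalized component, let $P'$ be any other, and let $t=O(T)$.

In the first case, at most $t$ coordinates already separate $P'$ from a fixed reference Gaussian that dominates $P$. Then $P'$ overloads some cells of a $t$-dimensional histogram.

In the second case, the separation is spread over many coordinates, and it survives the bounded map $x_i\mapsto e^{\mathrm ix_i/R}$. Take coordinatewise differences of these features for a pair of points, and multiply them over sets of $t$ distinct coordinates. For two points from $P$, the products are uncorrelated and have variance at most $1$, whatever the parameters of $P$. For one point from each component, suitable combinations of the products have size $R^{\Omega(t)}$, which is a large power of $K$.

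### 2.2 Lower bounds

We hide a separated mixture on $s\approx\Delta$ of the $n$ coordinates, in such a way that any $t$ coordinates look standard Gaussian. The difficulty lies in the tails. Gauss–Hermite quadrature imitates $N(0,1)$ very accurately, but its extreme weights are exponentially small, whereas we need weights at least $1/K$.

Letting the variances vary removes this obstacle. The mean value formula for the heat equation writes $N(0,1)$ exactly as a mixture of Gaussians whose parameters fill a compact convex set. On this set, polynomials of degree $m$ can be integrated exactly using $\operatorname{poly}(m)$ points with comparable weights. A tensorized version needs $(sm)^{O(t)}$ components, which allows $t=\Omega(\log K/\log\Delta)$.

## 3 Related work

### 3.1 Algorithms

Spectral algorithms [VW04, AM05] measure the distance between means against the largest directional variance. The higher-moment algorithms of [HL18, KSS18] do so as well. Isotropic PCA [BV08] is affine-invariant, but requires the components to be separated by hyperplanes.

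For product distributions, the closest work is that of Chaudhuri and Rao [CR08a, CR08b], following Dasgupta, Hopcroft, Kleinberg and Sandler [DHKS05]. Their polynomial-time algorithms need well-separated centers whose differences are spread over many coordinates. This excludes both Setting 1 and Setting 2. Feldman, O'Donnell and Servedio [FOS06] learn axis-aligned mixtures without separation, but with an exponent that grows polynomially in $k$.

Under statistical separation, Buhai and Steurer [BS23] obtain quasi-polynomial time when all components have the same covariance. Anderson et al. [ABB+24] handle centered components in time $\operatorname{poly}(n)f(K)$, for a super-polynomial function $f$. These results allow non-diagonal covariances, but they restrict the components in other ways and are not polynomial in $K$.

**Techniques.** Guessing a few samples from one component is familiar from sample compression [ABH+20]. Bounded coordinatewise embeddings and correlations between disjoint sets of coordinates appear in [CR08a, CR08b]. Filtering comes from robust statistics [DKK+16], and filtering differences of pairs is due to [DKK+22]. Our verification step uses likelihood-ratio sets, as in minimum distance estimation [DL01]. Local refinement at logarithmic separation was analyzed for spherical mixtures in [RV17, KC20].

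### 3.2 Lower bounds

Regev and Vijayaraghavan [RV17] show that separation $o(\log K)$ can require super-polynomially many samples, even for identity covariances. Carpentier and Verzelen [CV26] study the low-degree sample complexity of clustering in the isotropic model.

The moment-matching approach to SQ bounds for mixtures is due to [DKS17], and it was extended to uniform weights in [DKK+25]. Closest to Theorem 1.4 is the $n^{\Omega(1/\varepsilon)}$ bound of Diakonikolas, Kane, Pittas and Zarifis [DKPZ23] for bounded covariances and means at distance $k^\varepsilon$. Like them, we match moments by reweighting random points. Their mixture lies in a hidden rotated subspace, so its covariances are not diagonal. Ours must lie on coordinate axes, where every low-dimensional marginal can be inspected directly.

## 4 Rescaling and filtering

**Parameters.** Let $C_*\ge1$ be the constant in Lemma A.3. In Sections 4 and 5, we set
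$$\gamma:=K^{-25},\qquad \xi:=\gamma^{C_*+3},\qquad \eta:=\xi^2/K^5,\qquad H:=8\log(1/\eta),$$
$$R:=\min\{K,(\Delta/\log K)^{1/15}\},\qquad t:=\lceil H/\log R\rceil,\qquad q:=\lceil e^H\rceil.$$
Thus $H$ is a fixed multiple of $\log K$, $q=\operatorname{poly}(K)$, and $t=O(T)$.

We may replace $K$ by the maximum of $K$ and a large constant, and then take $C$ in Theorem 1.2 large. So we assume that $K$ and $R$ exceed any absolute constant that the proofs require. In particular, $e^{-\Delta}\le\xi$.

### 4.1 Normalizing one component

**Definition 4.1.** A *rescaling* is a map $x_i\mapsto(x_i-c_i)/s_i$, for $i\in[n]$, with all $s_i>0$. A Gaussian $\bigotimes_iN(\mu_i,\sigma_i^2)$ is *normalized* if $|\mu_i|\le1$ and $1/R\le\sigma_i\le1$ for every $i$.

Rescalings preserve overlaps, so they map $(K,\Delta)$-mixtures to $(K,\Delta)$-mixtures.

**Lemma 4.2.** *In time $(nK)^{O(T)}$, one can generate a collection of rescalings such that, with probability at least $1-1/K$, every component is normalized by one of them.*

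*Proof.* Let $r:=\lceil8\log(6n)/\log R\rceil$. Draw $K^{r+3}=(nK)^{O(T)}$ independent tuples of $r+1$ samples. For each tuple, let $c_i$ and $\hat\sigma_i^2$ be the sample mean and unbiased sample variance of coordinate $i$. Put $s_i:=\sqrt R\,\hat\sigma_i$.

Suppose the whole tuple comes from the component $\bigotimes_iN(\mu_i,\sigma_i^2)$. Then $\hat\sigma_i^2/\sigma_i^2\sim\chi_r^2/r$. The Chernoff bound for its lower tail at $u<1$, or its upper tail at $u>1$, is $(ue^{1-u})^{r/2}$. Together with the Gaussian tail bound, this shows that each of
$$\hat\sigma_i\ge R^{-1/4}\sigma_i,\qquad \hat\sigma_i\le R^{1/4}\sigma_i,\qquad |c_i-\mu_i|\le R^{1/4}\sigma_i$$
fails with probability at most $R^{-r/8}\le1/(6n)$. If all $3n$ inequalities hold, then $R^{1/4}\sigma_i\le s_i\le R^{3/4}\sigma_i$, and the component is normalized.

A tuple therefore normalizes a given component with probability at least $K^{-r-1}/2$. The probability that some component is missed is at most $Ke^{-K^2/2}$. ∎

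### 4.2 Scores that expose the other components

Let $\Gamma:=N(0,2)$, and write $\Gamma$ also for its tensor powers. Partition $\mathbb R$ into $q$ intervals of equal $\Gamma$-measure. For $J\subseteq[n]$, a *$J$-cell* is a set that restricts each coordinate in $J$ to one of these intervals. For $x,y\in\mathbb R^n$, define
$$z_i:=\tfrac12\big(e^{\mathrm ix_i/R}-e^{\mathrm iy_i/R}\big),\qquad Z(x,y):=\Big(\prod_{i\in J}z_i\Big)_{J\subseteq[n],\ |J|=t}.$$
The *basic scores* are the following functions of $(x,y)$:

- the *cell scores* $(q/(3R))^{|J|}\,\mathbf 1[y\in A]$, where $1\le|J|\le t$ and $A$ is a $J$-cell;
- the *correlation scores* $|\langle u,Z(x,y)\rangle|^2$, where $u$ is a complex unit vector.

If $n<t$, there are no correlation scores. A *score* is a convex combination of basic scores.

**Lemma 4.3.** *If $P$ is normalized, then every score has mean at most $1$ under $P\otimes P$.*

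*Proof.* In each coordinate,
$$\frac{P_i(y)}{\Gamma(y)}\le\sqrt2R\,\exp\Big(\frac{y^2}4-\frac{(y-\mu_i)^2}2\Big)\le\sqrt{2e}\,R\le3R.$$
Hence a $J$-cell has $P$-measure at most $(3R/q)^{|J|}$.

Under $P\otimes P$, the $z_i$ are independent, have mean zero, and satisfy $|z_i|\le1$. So $\mathbb E[ZZ^*]$ is diagonal, with entries at most $1$. ∎

The next lemma makes no assumption about the scales of $P'$.

**Lemma 4.4.** *Let $P$ be normalized, and let $P'$ be an axis-aligned Gaussian with $\operatorname{ov}(P,P')\le e^{-\Delta}$. Then some score $f$ satisfies*
$$\Pr_{(x,y)\sim P\otimes P'}\big[f(x,y)\ge\eta^{-2}\big]\ge1-\eta.$$

*Proof.* Write $P_i=N(\mu_i,\sigma_i^2)$ and $P_i'=N(\mu_i',\sigma_i'^2)$. Put $B_i:=B(P_i,P_i')$ and $h_i:=B(\Gamma,P'_i)$. By (1),
$$\sum_iB_i\ge\Delta/3\ge\tfrac13R^{15}\log K.\tag{3}$$

We first compare $B_i$ with $h_i$. Since $\sigma_i^2+\sigma_i'^2\ge(2+\sigma_i'^2)/(2R^2)$, the first term of (2) for $B_i$ is at most
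$$R^2\,\frac{1+\mu_i'^2}{2+\sigma_i'^2}\le R^2(\tfrac12+4h_i).$$
The second term equals $\frac12\log\cosh\log(\sigma_i'/\sigma_i)$. As $\log\cosh$ is $1$-Lipschitz, this is at most $h_i+\frac12\log(\sqrt2R)$. Therefore
$$B_i\le5R^2(1+h_i).\tag{4}$$
Call coordinate $i$ *wild* if $h_i\ge R$, and *tame* otherwise.

**Case 1: the wild coordinates satisfy $\sum h_i\ge H$.** Put $h_i':=\min(h_i,H)$ and $h'(J):=\sum_{i\in J}h_i'$. Choose a minimal set $J$ of wild coordinates with $h'(J)\ge H$. Then $|J|\le\lceil H/R\rceil\le t$. Since $R$ is large and $R\le K$,
$$|J|\log(12R)\le H/8+\log(12K)\le H/4.\tag{5}$$

Fix $i\in J$. The set $\{P_i'\ge\Gamma\}\subseteq\mathbb R$ has at most two boundary points. By (1), its $\Gamma$-measure is at most $e^{-h_i}$, and so is the $P_i'$-measure of its complement. Round it outward to a union $A_i$ of partition intervals. This adds $\Gamma$-measure at most $2/q$, so
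$$\Gamma(A_i)\le3e^{-h_i'},\qquad P_i'(A_i^c)\le e^{-h_i'}.$$

Let $J_y:=\{i\in J:y_i\in A_i\}$ and $A:=\{y:h'(J_y)\ge H/2\}$. If $y\notin A$, then $h'(J\setminus J_y)\ge H/2$. Summing over the possible values of $J_y$ gives
$$\Gamma(A)\le4^{|J|}e^{-H/2},\qquad P'(A^c)\le2^{|J|}e^{-H/2}\le\eta.$$

The set $A$ is a union of $q^{|J|}\Gamma(A)$ cells on the coordinates $J$. Let $f$ be the average of their scores. For $y\in A$, (5) gives
$$f(x,y)=\frac1{(3R)^{|J|}\Gamma(A)}\ge\frac{e^{H/2}}{(12R)^{|J|}}\ge e^{H/4}=\eta^{-2}.$$

**Case 2: the wild coordinates satisfy $\sum h_i<H$.** By (4), they contribute at most $10R^2H$ to (3). Hence the tame coordinates contribute at least $R^{14}H$.

Let $m_i:=\mathbb E z_i$ under $P\otimes P'$. Then $m_i=\frac12(e^{\zeta}-e^{\zeta'})$, where
$$\zeta=\frac{\mathrm i\mu_i}R-\frac{\sigma_i^2}{2R^2},\qquad \zeta'=\frac{\mathrm i\mu_i'}R-\frac{\sigma_i'^2}{2R^2}.$$
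We claim that every tame coordinate satisfies
$$B_i\le R^{12}|m_i|^2.\tag{6}$$
Note that $B_i\le10R^3$ by (4).

If $\sigma_i'>2$, comparing moduli gives $|m_i|\ge\frac12(e^{-1/(2R^2)}-e^{-2/R^2})\ge1/(2R^2)$. This implies (6).

If $\sigma_i'\le2$, tameness gives $\mu_i'^2\le24R$, so $|\zeta|,|\zeta'|\le1/2$. On the disc of radius $1/2$, the exponential function has real part at least $1/2$. Integrating along the segment from $\zeta$ to $\zeta'$ gives $|m_i|\ge|\zeta-\zeta'|/4$. Thus
$$(\mu_i-\mu_i')^2+(\sigma_i^2-\sigma_i'^2)^2\le64R^4|m_i|^2.\tag{7}$$
There are now two possibilities.

- If $\sigma_i'<\sigma_i/2$, the left side of (7) is at least $1/(2R^4)$. Then $|m_i|^2\ge R^{-8}/128$, which implies (6).
- If $\sigma_i'\ge\sigma_i/2$, the second term of (2) is at most $(\sigma_i-\sigma_i')^2/(4\sigma_i\sigma_i')\le R^4(\sigma_i^2-\sigma_i'^2)^2$. The first term is at most $R^2(\mu_i-\mu_i')^2$. So (7) gives $B_i\le64R^8|m_i|^2$.

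This proves (6).

It follows that $\sum_i|m_i|^2\ge R^2H\ge2t(R+1)$. Since $|m_i|\le1$, we can greedily choose disjoint sets $J_1,\dots,J_{2t}$ with $\|m_{J_j}\|_2^2\ge R$ for each $j$. Define the independent random variables
$$L_j:=\frac1{\|m_{J_j}\|_2}\sum_{i\in J_j}\overline{m_i}\,z_i.$$
The real part of $L_j$ has mean $\|m_{J_j}\|_2$. By Hoeffding's inequality, $|L_j|^2\ge R/4$ except with probability $e^{-R/8}$. Hence at least $t$ of the $L_j$ satisfy this bound, except with probability
$$4^te^{-Rt/8}\le R^{-t}\le\eta.$$

Because the sets $J_j$ are disjoint, a product of $t$ distinct $L_j$ equals $\langle u,Z\rangle$ for a unit vector $u$. Let $f$ be the average of the squared moduli of all $\binom{2t}t$ such products. On the event above,
$$f\ge4^{-t}(R/4)^t\ge R^{t/2}\ge\eta^{-2}.\qquad∎$$

### 4.3 The filter

Let $N:=(nK)^{C't}$ for a sufficiently large integer constant $C'$. We run the following procedure once for each rescaling from Lemma 4.2.

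> **Procedure Candidates.**
>
> 1. Draw fresh samples $x^1,\dots,x^N$ and rescale them. Set $W_{jl}:=1$ for all $j,l\in[N]$.
> 2. While some basic score $f$ has $\sum_{j,l}W_{jl}f(x^j,x^l)>N^2/\eta$, multiply each positive $W_{jl}$ by $1-f(x^j,x^l)/f_{\max}$. Here $f_{\max}$ is the largest value of $f$ on a pair of positive weight.
> 3. For each $j,N'\in[N]$, take the points $\{x^l:W_{jl}>1/2\}$, and truncate them or pad them with zeros to size $N'$. Run the estimator of Lemma A.2 with $\beta:=16K^4\eta$. Delete the off-diagonal covariance entries, undo the rescaling, and add the result to a list $\mathcal L$.

A call to the estimator is ignored if it exceeds its time bound or fails to return a nondegenerate Gaussian.

Each round of Step 2 sets a positive weight to zero, so there are at most $N^2$ rounds. There are at most $(nq)^t$ cell scores, and the largest correlation score is found by an eigenvector computation. The total time and the size of $\mathcal L$ are therefore $(nK)^{O(T)}$.

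**Lemma 4.5.** *With probability $1-O(1/K)$, for every $a$ the list $\mathcal L$ contains a Gaussian $Q_a$ with $d_{\rm TV}(Q_a,P_a)\le\xi$.*

*Proof.* Condition on the event of Lemma 4.2. Fix $a$ and a rescaling that normalizes $P_a$, and work in the rescaled coordinates. For each $b\ne a$, let $f_b$ be the score that Lemma 4.4 gives for $(P_a,P_b)$. These scores do not depend on the fresh samples. Let $G_b\subseteq[N]$ index the samples drawn from $P_b$.

**The good event.** With probability $1-O(K^{-2})$, the following hold:

1. $|G_a|\ge N/(2K)$.
2. Every basic score satisfies $\sum_{j,l\in G_a}f(x^j,x^l)\le2N^2$.
3. In total over $b\ne a$, at most $K^2\eta N^2$ pairs $(j,l)\in G_a\times G_b$ have $f_b(x^j,x^l)<\eta^{-2}$.

The first property follows from a Chernoff bound, and the third from Markov's inequality.

For the second, a cell score depends only on its second argument and is bounded by $q^t$. So Lemma 4.3, Chebyshev's inequality and a union bound handle all cell scores. For correlation scores, consider the matrix
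$$N^{-2}\sum_{j,l\in G_a}Z(x^j,x^l)Z(x^j,x^l)^*.$$
Terms with $j=l$ vanish, so its expectation is at most $I$ by Lemma 4.3. Each entry averages $N^2$ terms of modulus at most $1$, and two terms are independent unless they share an index. Each entry therefore has variance at most $4/N$. The expected squared Frobenius deviation is at most $4n^{2t}/N$, and Markov's inequality gives the second property.

**The final weights.** In one round, the pairs in $G_a\times G_a$ lose weight at most $2N^2/f_{\max}$. All pairs together lose more than $N^2/(\eta f_{\max})$. Since the initial total weight is $N^2$, the pairs in $G_a\times G_a$ lose at most $2\eta N^2$ overall.

At termination, $\sum W_{jl}f(x^j,x^l)\le N^2/\eta$ for every basic score, and hence for each $f_b$. So the pairs with $f_b\ge\eta^{-2}$ have total weight at most $\eta N^2$. With the third property, this yields
$$\sum_{j\in G_a}\sum_{l=1}^N\big|W_{jl}-\mathbf 1[l\in G_a]\big|\le(2+K+K^2)\eta N^2\le2K^2\eta N^2.$$
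Some $j\in G_a$ has inner sum at most $4K^3\eta N$. For this $j$, the set $\{l:W_{jl}>1/2\}$ differs from $G_a$ in at most $8K^3\eta N\le\beta|G_a|$ indices.

**The fit.** Given the labels, the points indexed by $G_a$ are independent samples from $P_a$. For the above $j$ and $N'=|G_a|$, the estimator receives these samples with at most a $\beta$ fraction replaced. By Lemma A.2, its output is within $O(\sqrt\beta)=O(\xi/\sqrt K)$ of $P_a$, except with probability $\beta$.

Since $P_a$ has diagonal covariance, deleting off-diagonal entries cannot increase the distance $d_{\rm par}(\,\cdot\,;P_a)$ of Lemma A.1. So the resulting candidate is within $\xi$ of $P_a$ in total variation. A union bound over $a$ finishes the proof. ∎

## 5 From the list to the mixture

Assume from now on that $\mathcal L$ contains $Q_1,\dots,Q_k$ as in Lemma 4.5. Then
$$\operatorname{ov}(Q_a,Q_b)\le3\xi\qquad(a\ne b).\tag{8}$$

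### 5.1 Discarding spurious candidates

A spurious candidate could cover part of one component, or spread over several. To test a candidate $Q$, we delete regions that are negligible under $Q$. We then check whether what remains of $M$ is proportional to $Q$.

Let $\mathcal A_Q$ be the family of sets $\{x:\log(Q'(x)/Q(x))\in I\}$, where $Q'\in\mathcal L$ and $I\subseteq\mathbb R$ is an interval. Let $\tilde M$ and $\tilde Q$ be the empirical measures of fresh samples from $M$ and $Q$.

> **Procedure Verify($Q$).**
>
> 1. Set $S:=\mathbb R^n$. While some $A\in\mathcal A_Q$ has $\tilde Q(A)\le2\gamma^2$ and $\tilde M(S\cap A)>\gamma$, replace $S$ by $S\setminus A$.
> 2. Put $w:=\tilde M(S)$. Accept if $w\ge1/(2K)$ and $|\tilde M(S\cap A)-w\tilde Q(A)|\le10K\gamma$ for every $A\in\mathcal A_Q$.

There are at most $1/\gamma$ deletions. On any $N_1$ points, $\mathcal A_Q$ induces at most $|\mathcal L|(N_1+1)^2$ subsets, and these can be enumerated by sorting.

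Every set that the procedure measures is an intersection of at most $1+1/\gamma$ members of $\mathcal A_Q$ or their complements. By the Vapnik–Chervonenkis inequality, $\operatorname{poly}(K,\log|\mathcal L|)$ samples make both empirical measures accurate to within $\gamma^2$ on all such intersections. This holds for all $Q\in\mathcal L$ with probability $1-1/K$, and we assume it below. In particular,
$$Q(S^c)\le3\gamma.\tag{9}$$

**Lemma 5.1.** *Verify accepts each $Q_a$. Every accepted candidate is within $K^{-19}$ of some component in total variation.*

*Proof.* **Completeness.** Let $Q=Q_a$ and $b\ne a$, and put $A_b:=\{Q_b\ge Q\}$. By (8), $Q(A_b)+Q_b(A_b^c)\le3\xi$. Thus $A_b$ is eligible for deletion, so $M(S\cap A_b)\le2\gamma$ at termination. Hence $w_bP_b(S)\le2\gamma+4\xi\le3\gamma$.

With (9), this gives $|M(S\cap A)-w_aQ(A)|\le4K\gamma$ for every measurable $A$. In particular, $|w-w_a|\le5K\gamma$. Both acceptance conditions follow.

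**Soundness.** Suppose that $Q$ is accepted. Then
$$|M(S\cap A)-wQ(A)|\le11K\gamma\qquad(A\in\mathcal A_Q).\tag{10}$$
Recall that $M$ is within $\xi$ of $\sum_aw_aQ_a$. Put $L:=\log(1/\gamma)$, and define
$$\ell_a:=\log(Q_a/Q),\qquad E_a:=\{|\ell_a|\le L\},\qquad E_a^+:=\{|\ell_a|\le C_*L\}.$$
We have $Q_a(\ell_a<-L)\le\gamma$ and $Q(\ell_a>L)\le\gamma$. Applying (10) to the second set gives
$$w_aQ_a(S\setminus E_a)=O(K\gamma).\tag{11}$$

For $a\ne b$, we have $Q_a\le\gamma^{-C_*-1}\min(Q_a,Q_b)$ on $E_a\cap E_b^+$. So (8) gives $Q_a(E_a\cap E_b^+)\le\gamma$. Together with (11), this shows that the components other than $b$ put total mass $O(K^2\gamma)$ on $S\cap E_b^+$. By (10),
$$|wQ(A)-w_bQ_b(S\cap A)|=O(K^2\gamma)\qquad(A\in\mathcal A_Q,\ A\subseteq E_b^+).\tag{12}$$

Since $w\ge1/(2K)$, we can choose $b$ with $w_bQ_b(S)\ge1/(3K^2)$. By (11) and (12), $p:=Q(E_b)\ge1/(4K^2)$.

We next show that $p$ is close to $1$. The part of $E_b^+\setminus E_b$ where $\ell_b>L$ has $Q$-measure at most $\gamma$. The other part has $Q_b$-measure at most $\gamma$, and hence $Q$-measure $O(K^3\gamma)$ by (12). On the other hand, $\ell_b$ is a quadratic polynomial, so Lemma A.3 gives
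$$Q(E_b^+\setminus E_b)\ge(1-p)-(1-p)^2=p(1-p).$$
Therefore $1-p=O(K^5\gamma)$.

It remains to show that $\ell_b$ is nearly constant. Put $\lambda:=\log(w/w_b)$ and $\theta:=K^{-20}$.

- For $A=E_b\cap\{\ell_b\le\lambda-\theta\}$, we have $w_bQ_b(S\cap A)\le e^{-\theta}wQ(A)$.
- For $A=E_b\cap\{\ell_b\ge\lambda+\theta\}$, (9) gives $w_bQ_b(S\cap A)\ge e^{\theta}w(Q(A)-3\gamma)$.

In both cases, (12) forces $Q(A)=O(K^3\gamma/\theta)$. Hence $Q(|\ell_b-\lambda|\ge\theta)=O(K^{-2})$. By Lemma A.4, $\|\ell_b-\lambda\|_{L^2(Q)}\le2\theta$.

Choose coordinates in which $Q=N(0,I)$, and write $Q_b=\bigotimes_iN(\mu_i,v_i)$. Then
$$4\theta^2\ge\operatorname{Var}_Q(\ell_b)=\sum_i\Big(\tfrac12(1-1/v_i)^2+\mu_i^2/v_i^2\Big).$$
So $d_{\rm par}(Q_b;Q)=O(\theta)$. By Lemma A.1, $d_{\rm TV}(Q,P_b)\le O(\theta)+\xi\le K^{-19}$. ∎

### 5.2 Refining the estimates

Say that estimates $(\hat w_a,\hat P_a)_{a\le k}$ are *$\epsilon$-accurate* if $|\hat w_a/w_a-1|\le\epsilon$ and $d_{\rm TV}(\hat P_a,P_a)\le\epsilon$ for all $a$.

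An *EM step* assigns each fresh sample $x$ the responsibilities
$$\pi_a(x):=\frac{\hat w_a\hat P_a(x)}{\sum_b\hat w_b\hat P_b(x)}.$$
It replaces $\hat w_a$ by the average of $\pi_a$. It replaces $\hat P_a$ by the axis-aligned Gaussian with the $\pi_a$-weighted means and variances.

**Lemma 5.2.** *Let $\epsilon\le K^{-12}$. An EM step with $\operatorname{poly}(nK/\epsilon)$ samples turns $\epsilon$-accurate estimates into $(\epsilon/2)$-accurate estimates, with probability at least $1-\epsilon$.*

*Proof.* Put $r_a:=w_aP_a/(\hat w_a\hat P_a)$ and $\kappa_{ab}:=\pi_a\hat w_b\hat P_b=\pi_b\hat w_a\hat P_a$. Since the responsibilities sum to $1$,
$$\pi_aM-w_aP_a=\sum_{b\ne a}\kappa_{ab}(r_b-r_a).\tag{13}$$

For $a\neq b$, we have $\kappa_{ab}\le2\min(\hat P_a,\hat P_b)$. This gives $\int\kappa_{ab}=O(K^{-12})$. By Lemma A.1, $\|r_a-1\|_{L^2(\hat P_a)}=O(\epsilon)$, so it also gives $\|r_b-r_a\|_{L^2(\kappa_{ab})}=O(\epsilon)$.

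Fix $a$, and use coordinates in which $\hat P_a=N(0,I)$. Let $F$ be the vector of the $2n+1$ orthonormal polynomials $1$, $x_i$ and $(x_i^2-1)/\sqrt2$. For a unit vector $u$, the polynomial $f=\langle u,F\rangle$ has $\|f\|_{L^4(\kappa_{ab})}=O(1)$ by Lemma A.4. Hölder's inequality with exponents $4,2,4$ gives
$$\int|f|\,|r_b-r_a|\,\kappa_{ab}=O(\epsilon K^{-3}).$$
Summing over $b$ in (13),
$$\big\|\mathbb E_M[\pi_aF]-w_a\mathbb E_{P_a}F\big\|_2=O(\epsilon K^{-2}).$$

Similarly, (13) and Cauchy–Schwarz give $\mathbb E_M[\pi_a^2f^2]\le\mathbb E_M[\pi_af^2]=O(1)$. By Chebyshev's inequality, the empirical mean of $\pi_aF$ is within $\epsilon K^{-2}$ of its expectation, except with probability $\epsilon/K$.

Now use $w_a\ge1/K$ and $\|\mathbb E_{P_a}F\|_2=O(1)$. The new weight has relative error $O(\epsilon/K)$. The new vectors of means and second moments have Euclidean error $O(\epsilon/K)$. The means of $P_a$ lie in $[-1,1]$, so the vector of variances also has error $O(\epsilon/K)$. As the variances of $P_a$ lie in $[1/2,2]$, Lemma A.1 bounds the new total variation error by $O(\epsilon/K)\le\epsilon/2$. ∎

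### 5.3 Combining the steps

**Proof of Theorem 1.2.** Construct $\mathcal L$ and run Verify on every candidate. Among those accepted, choose a maximal subset with pairwise Bhattacharyya distances at least $1$, computed from (2).

By Lemma 5.1 and (1), accepted candidates near the same component are at distance less than $1$. Those near different components are at distance greater than $1$. So the subset contains exactly one $\hat P_a$ for each component, and $d_{\rm TV}(\hat P_a,P_a)\le K^{-19}$.

The rule $x\mapsto\arg\max_b\hat P_b(x)$ mislabels a sample from $P_a$ with probability at most
$$K^{-19}+\sum_{b\ne a}\operatorname{ov}(\hat P_a,\hat P_b)\le4K^{-18}.$$
Let $\hat w_a$ be the frequency of label $a$ on $\operatorname{poly}(K)$ fresh samples. With probability $1-1/K$, the estimates are now $K^{-12}$-accurate.

Apply Lemma 5.2 repeatedly, halving the error bound until it is at most $\delta$. The failure probabilities of these steps form a geometric series. The total failure probability is $O(1/K)\le1/10$, and the total time is $(nK)^{O(T)}+\operatorname{poly}(nK/\delta)$. ∎

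**Proof of Corollary 1.3.** We first check that $T=O(1/\varepsilon)$ once $K$ exceeds a constant depending on $\varepsilon$. Indeed, for such $K$ we have $\Delta/\log K\ge K^{\varepsilon/2}$. For the finitely many smaller scales of $K$, either this inequality still holds or $\log K=O(\varepsilon^{-1}\log(2/\varepsilon))$, and then $T=O(\varepsilon^{-1}\log(2/\varepsilon))$. So the time is polynomial for every $K$. The exponent $O(1/\varepsilon)$, here and in the abstract, refers to $K$ large in terms of $\varepsilon$; it holds for all $K$ if $\Delta\ge CK^\varepsilon\log K$.

Run Theorem 1.2 with accuracy $\delta/(3K)$, and label $x$ by $\arg\max_b\hat P_b(x)$. As above, the error is at most
$$\frac{\delta}{3K}+K\Big(e^{-\Delta}+\frac{2\delta}{3K}\Big)\le Ke^{-\Delta}+\delta.\qquad∎$$

## 6 Hardness evidence via the heat equation

The parameters of Sections 4 and 5 are not used here. We construct one-dimensional mixtures that imitate a Gaussian, combine them into a separated mixture on $s$ coordinates, and then hide those coordinates.

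### 6.1 Imitating a one-dimensional Gaussian

Define polynomials $p_j$, of degree at most $j$, by
$$e^{\mu z-\tau z^2/2}=\sum_{j\ge0}p_j(\mu,\tau)\frac{z^j}{j!}.$$
Then $p_j(\mu,1)$ is the Hermite polynomial $\mathrm{He}_j(\mu)$. Comparing generating functions shows that
$$X\sim N(\sqrt\alpha\,\mu,\,1-\alpha\tau)\quad\Longrightarrow\quad\mathbb E\,\mathrm{He}_j(X)=\alpha^{j/2}p_j(\mu,\tau).\tag{14}$$

**Definition 6.1.** Let $m\ge2$ and $A,D\ge1$. A probability measure $\nu$ on $[-D,D]\times[0,1]$ is an *$(m,A,D)$-gadget* if:

1. $\int p_j\,d\nu=0$ for $1\le j\le m$;
2. $\max_{\operatorname{supp}\nu}p^2\le A\int p^2\,d\nu$ for every polynomial $p$ of degree at most $m$;
3. $\int\mu^2\,d\nu\ge1/16$.

**Lemma 6.2.** *For every $m\ge2$, there is an $(m,O(m^8),1)$-gadget. There is also an $(m,A_m,D_m)$-gadget supported on $\{\tau=1\}$, where $A_m$ and $D_m$ depend only on $m$.*

*Proof.* For the second claim, let $\mu$ follow the $m$-point Gauss–Hermite rule. It matches the first $2m-1$ moments of $N(0,1)$, which gives properties 1 and 3. Property 2 holds with $A_m$ equal to the reciprocal of its smallest weight.

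For the first claim, let
$$\Omega:=\{(\mu,\tau):0\le\tau\le1,\ \mu^2\le\tau\log(1/\tau)\},\qquad d\nu:=\frac1{2\sqrt{2\pi}}\,\frac{\mu^2}{\tau^2}\,\mathbf 1_\Omega\,d\mu\,d\tau.$$
The set $\Omega$ is compact, convex and symmetric in $\mu$.

After a linear change of the time variable, the mean value formula for the heat equation [Wat73; Eva10, §2.3.2] says that $\int u\,d\nu=u(0,0)$ for every smooth solution of $\partial_\tau u+\frac12\partial_\mu^2u=0$. Each $p_j$ is such a solution. Taking $j=0$ shows that $\nu$ is a probability measure, and taking $j\ge1$ gives property 1.

Integrating out $\mu$ shows that $\log(1/\tau)\sim\chi_5^2$. Since $p_2=\mu^2-\tau$, we get $\int\mu^2\,d\nu=\int\tau\,d\nu=3^{-5/2}>1/16$.

For property 2, suppose that $|p|$ has maximum $1$ on $\Omega$, attained at $\theta_0=(\mu_0,\tau_0)$. For $\theta\in\Omega$, the polynomial $u\mapsto p(\theta_0+u(\theta-\theta_0))$ is bounded by $1$ on $[0,1]$. By Markov's inequality for polynomials, its derivative is at most $2m^2$ in absolute value. So with $u_0:=1/(4m^2)$, we have $|p|\ge1/2$ on $\Omega':=(1-u_0)\theta_0+u_0\Omega\subseteq\Omega$. Using $\tau\le1$ and then the symmetry of $\Omega$,
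$$2\sqrt{2\pi}\,\nu(\Omega')\ge u_0^2\int_\Omega\big((1-u_0)\mu_0+u_0\mu\big)^2\,d\mu\,d\tau\ge u_0^4\int_\Omega\mu^2\,d\mu\,d\tau.$$
Hence $\int p^2\,d\nu$ is at least a constant multiple of $m^{-8}$. ∎

### 6.2 A separated mixture with nearly Gaussian marginals

For a distribution $M_0$ on $\mathbb R^s$ and a set $J\subseteq[s]$, let $\chi_J$ be the $\chi^2$-divergence of the marginal on $J$ from the standard Gaussian.

**Lemma 6.3.** *There is an absolute constant $C_1$ with the following property. Let $\nu$ be an $(m,A,D)$-gadget, let $0<\rho\le1/2$, and put $\alpha:=\rho e^{-2D-1}$. Let $s,t,k$ be positive integers with $k\ge400(sA)^{2t}$ and $s\ge C_1D^4\log k$. Then there is a $(2k,\alpha s/128)$-mixture*
$$M_0=\sum_{a=1}^kw_a\bigotimes_{i=1}^sN(\sqrt\alpha\,\mu_{ai},\,1-\alpha\tau_{ai}),\qquad(\mu_{ai},\tau_{ai})\in\operatorname{supp}\nu,$$
*such that $\chi_J\le2^{|J|}$ for all $J$, and $\chi_J\le4^t\rho^m$ whenever $|J|\le t$.*

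*Proof.* Draw all $\theta_{ai}=(\mu_{ai},\tau_{ai})$ independently from $\nu$.

**Separation.** For $a\ne b$, the variables $(\mu_{ai}-\mu_{bi})^2$ lie in $[0,4D^2]$ and have mean at least $1/8$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ their sum over $i$ is at least $s/16$ for every pair. By (1) and (2), all overlaps are then at most $e^{-\alpha s/128}$.

**Weights.** Let $(\psi_r)$ be an orthonormal basis for the span of $p_1,\dots,p_m$ in $L^2(\nu)$. These functions have mean zero. Property 2 gives $\sum_r\psi_r^2\le A$ on $\operatorname{supp}\nu$.

Let $\Psi_a$ be the vector of all products $\prod_{i\in J}\psi_{r_i}(\theta_{ai})$ with $1\le|J|\le t$. Then
$$\mathbb E\Psi_a=0,\qquad\mathbb E\Psi_a\Psi_a^\top=I,\qquad\|\Psi_a\|_2^2\le V:=(sA)^t.$$
Put $\bar\Psi:=\frac1k\sum_a\Psi_a$ and $G:=\frac1k\sum_a\Psi_a\Psi_a^\top$. We have $\mathbb E\|\bar\Psi\|_2^2\le V/k$ and $\mathbb E\|G-I\|_F^2\le V^2/k$. So with probability at least $9/10$, both $\|\bar\Psi\|_2\le1/(6\sqrt V)$ and $\|G-I\|_F\le1/2$.

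Fix an outcome on which these bounds and the separation hold. The numbers $u_a:=1-\langle\Psi_a,G^{-1}\bar\Psi\rangle$ lie in $[2/3,4/3]$ and satisfy $\sum_au_a\Psi_a=0$. Set $w_a:=u_a/\sum_bu_b$, which is at least $1/(2k)$.

**Marginals.** For $j\ge1$, Cauchy's estimate on the circle $|z|=\sqrt j$ gives $|p_j|/j!\le e^{D\sqrt j+j/2}j^{-j/2}$ on $\operatorname{supp}\nu$. Since $j!\le j^j$, it follows that $\alpha^jp_j^2/j!\le\rho^j$.

All variances are at most $1$, so the likelihood ratios are square-integrable. By (14) and Parseval's identity,
$$\chi_J=\sum_{\mathbf j\in\mathbb Z_{\ge0}^J\setminus\{0\}}\bigg(\sum_aw_a\prod_{i\in J}\frac{\alpha^{j_i/2}p_{j_i}(\theta_{ai})}{\sqrt{j_i!}}\bigg)^2.$$
The term indexed by $\mathbf j$ is at most $\rho^{\sum_ij_i}$. Summing gives $\chi_J\le2^{|J|}$.

If $|J|\le t$, the identity $\sum_aw_a\Psi_a=0$ makes every term with $\max_ij_i\le m$ vanish. The remaining terms sum to at most $t2^t\rho^{m+1}\le4^t\rho^m$. ∎

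### 6.3 Hiding the coordinates

**Lemma 6.4.** *In the setting of Lemma 6.3, suppose that $n$ exceeds a large absolute constant, $s\le n^{1/5}$, and $\rho^m\le n^{-t}$. Consider the mixtures obtained by placing $M_0$ on $s$ coordinates of $\mathbb R^n$ and independent standard Gaussians on the rest. No SQ algorithm with at most $n^{t/8}$ queries, each of tolerance at least $n^{-t/8}$, distinguishes all of them from $N(0,I_n)$ with success probability $2/3$.*

*Proof.* Fix $s$ disjoint blocks of $q:=\lfloor n/s\rfloor$ coordinates. For $v\in[q]^s$, let $M_v$ place coordinate $i$ of $M_0$ at position $v_i$ of block $i$. Let $g_v:=M_v/N(0,I_n)-1$, viewed in $L^2(N(0,I_n))$.

Integrating out the unshared coordinates gives $\langle g_v,g_{v'}\rangle=\chi_J$, where $J=\{i:v_i=v_i'\}$. Since $2s/q\le n^{-1/2}$, for every $v$ and uniformly random $v'$,
$$\mathbb E_{v'}\langle g_v,g_{v'}\rangle\le4^t\rho^m+\sum_{j>t}\binom sj\Big(\frac2q\Big)^j\le2n^{-t/2}.$$

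The Gram matrix of the $g_v$ has nonnegative entries, so its largest eigenvalue is at most its largest row sum. Every query $f$ therefore satisfies $\mathbb E_v\langle f,g_v\rangle^2\le2n^{-t/2}$. By Markov's inequality, the expectation of $f$ under $N(0,I_n)$ is a valid answer for $M_v$, for all but a $2n^{-t/4}$ fraction of $v$.

Fix the algorithm's random bits, and answer every query with its expectation under $N(0,I_n)$. The whole transcript is also valid for $M_v$, for all but a $2n^{-t/8}$ fraction of $v$. Averaging over the random bits, the distinguishing advantage for a uniform $v$ is at most $2n^{-t/8}<1/3$. ∎

**Proof of Theorem 1.4.** In both parts, take $k:=\lfloor K/2\rfloor$.

(a) For sufficiently small $c$, the hypothesis forces $n$, $K$ and $\Delta$ to be large. Use the first gadget of Lemma 6.2, with
$$m:=\lceil\Delta\rceil,\qquad\rho:=\tfrac12,\qquad s:=\lceil128\Delta/\alpha\rceil,\qquad t:=\Big\lfloor\frac{\log K}{40\log\Delta}\Big\rfloor\ge1.$$
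Here $\alpha=e^{-3}/2<0.03$, so all variances lie in $[0.97,1]$.

Since $sA=O(\Delta^9)$, we have $400(sA)^{2t}\le\Delta^{20t}\le\sqrt K\le k$. The bounds on $\Delta$ give $C_1\log k\le s\le n^{1/5}$ and $\rho^m\le2^{-\Delta}\le n^{-t}$. So Lemmas 6.3 and 6.4 apply, and the hard instances are $(K,\Delta)$-mixtures.

(b) Use the second gadget, with
$$t:=\Big\lfloor\frac1{10\varepsilon}\Big\rfloor,\qquad m:=\lceil t/\varepsilon\rceil,\qquad\rho:=n^{-\varepsilon},\qquad s:=\lceil n^{3\varepsilon}\rceil.$$
Now $A$ and $D$ depend only on $\varepsilon$. For large $n$, we have $400(sA)^{2t}=O_\varepsilon(n^{3/5})\le k$ and $C_1D^4\log k\le s\le n^{1/5}$. Also $\rho^m\le n^{-t}$ and $\alpha s/128\ge n^\varepsilon$. So Lemmas 6.3 and 6.4 apply again.

Since $\tau=1$ on the support of the gadget, every component has variance $1-\alpha$ on the hidden coordinates and $1$ elsewhere. Finally, $\alpha\le n^{-\varepsilon}$. ∎

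## A Technical lemmas

For nondegenerate Gaussians $P$ and $Q$, define
$$d_{\rm par}(P;Q):=\|\Sigma_Q^{-1/2}(\mu_P-\mu_Q)\|_2+\|\Sigma_Q^{-1/2}\Sigma_P\Sigma_Q^{-1/2}-I\|_F.$$

**Lemma A.1.** *If $d_{\rm TV}(P,Q)$ or $d_{\rm par}(P;Q)$ is below a small absolute constant, then these two quantities and $\|P/Q-1\|_{L^2(Q)}$ agree up to absolute constant factors.*

*Proof.* The comparison of $d_{\rm TV}$ with $d_{\rm par}$ is proved in [AAL23], extending [DMR18]. Cauchy–Schwarz gives $2d_{\rm TV}(P,Q)\le\|P/Q-1\|_{L^2(Q)}$. For the reverse direction, apply an affine map so that $Q=N(0,I)$ and $P=\bigotimes_iN(\mu_i,1-\tau_i)$. Then
$$\int\frac{P^2}Q=\prod_i(1-\tau_i^2)^{-1/2}e^{\mu_i^2/(1+\tau_i)}=1+O\big(d_{\rm par}(P;Q)^2\big).\qquad∎$$

**Lemma A.2 (Robust estimation; a weak form of [DKK+16]).** *Let $\beta>0$ be below a small absolute constant. Suppose that an adversary inspects $N'\ge\operatorname{poly}(n/\beta)$ independent samples from a nondegenerate Gaussian $P$ on $\mathbb R^n$ and replaces at most $\beta N'$ of them. There is a polynomial-time algorithm that, given $\beta$ and the resulting points, outputs a Gaussian within $O(\sqrt\beta)$ of $P$ in total variation, with probability at least $1-\beta$.*

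**Lemma A.3 (Dilation inequality; the Gaussian quadratic case of [NSV03, Fra09]).** *There is an absolute constant $C_*\ge1$ such that, for every Gaussian $Q$, every real polynomial $\ell$ of degree at most $2$, and every $L>0$,*
$$Q(|\ell|>C_*L)\le Q(|\ell|>L)^2.$$

**Lemma A.4.** *Let $Q$ be a nondegenerate Gaussian and $g$ a nonzero real polynomial of degree at most $2$. Then $\|g\|_{L^4(Q)}\le3\|g\|_{L^2(Q)}$, and $Q\big(|g|>\frac12\|g\|_{L^2(Q)}\big)\ge1/144$.*

*Proof.* The first bound is Gaussian hypercontractivity. The second follows by applying the Paley–Zygmund inequality to $g^2$. ∎
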